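# Stable Matching without Quasilinearity or Continuity in Types

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existence theorems for two-sided matching with imperfectly transferable utility and a continuum of types rely on utility frontiers that vary continuously with types. We allow strictly decreasing frontiers of full range to depend on types, drawn from Polish spaces, in a Borel measurable way. We require that, once an arbitrarily small mass of types is discarded, the frontiers and their inverses are bounded and equicontinuous on bounded intervals of utility levels. There then exist utility profiles that admit no blocking and are feasible up to an arbitrarily small error, and these form a complete lattice. If the frontiers are also upper semicontinuous in the types of one side, all such profiles belong to exactly stable outcomes. Examples show that this last conclusion can fail without semicontinuity, and that with it the set of stable profiles can be disconnected.

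**Keywords:** Two-Sided Matching, Imperfectly Transferable Utility, Galois Connection, Optimal Transport, Discontinuous Preferences

***JEL* Classification Numbers:** C62, C71, C78.

## 1 Introduction

When utility is quasilinear, the stable outcomes of a large two-sided market solve an optimal transport problem and its dual (Gretsky, Ostroy, and Zame, 1992). Very little then has to be assumed about how surplus varies with types. For a bounded Borel surplus, the dual problem has a solution and there is no duality gap (Kellerer, 1984; see Beiglböck and Schachermayer, 2011, for unbounded cases). Upper semicontinuity adds an optimal match (Villani, 2009, Chapters 4 and 5).

With income effects or taxes there is generally no such linear program. Nöldeke and Samuelson (2018), henceforth NS, work with a Galois connection instead. For compact type spaces and continuous utility frontiers, they prove that stable outcomes exist and that, under full support, stable profiles form a complete lattice (their Corollary 5 and Proposition 8).[^1] Greinecker and Kah (2021) obtain existence on Polish type spaces for a broad class of continuous preferences. Carmona and Laohakunakorn (2024) and Greinecker and Vocke (2026) carry that approach to many-to-one and many-to-many markets. These arguments approximate the market by finite markets and use continuity in types to pass to the limit. They do not accommodate features as ordinary as a fixed cost of moving or a qualification threshold.

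This paper extends the existence and lattice theorems of NS to discontinuous frontiers. We keep their assumption that each frontier is strictly decreasing with full range. Dependence on types need only be Borel measurable, subject to boundedness and equicontinuity *in the utility level* on large sets of types. Our main result, Proposition 1, shows that there are unblocked profiles that are feasible in the limit, and that they form a complete lattice. Upper semicontinuity in the types of either side makes feasibility exact. This is a counterpart of Kellerer's theorem for imperfectly transferable utility. To our knowledge, no such result was available.

The proof needs a substitute both for finite markets and for the Arzelà–Ascoli theorem. We obtain approximate solutions from an ascending auction run on the market itself. They need not have a convergent subsequence, and without quasilinearity they cannot be averaged. We show that they satisfy an approximate lattice property. Along a sufficiently fast subsequence, the upper limit of the buyers' profiles and the lower limit of the sellers' profiles then solve the problem.

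Section 2 describes the model. Section 3 states the main result and develops the argument. Section 4 connects the result to the implementation duality and to pairwise stability, and exhibits properties of the continuous or finite model that do not survive. Section 5 discusses what remains open. Other related work is noted where it is used.

[^1]: References to numbered results in NS follow the version of October 29, 2017.

## 2 The Matching Model

### 2.1 Basic Ingredients

Buyer types and seller types lie in Polish spaces $X$ and $Y$, with finite nonzero Borel measures $\mu$ and $\nu$. Borel functions $\underline u:X\to\mathbb R$ and $\underline v:Y\to\mathbb R$ give the utilities from staying unmatched. The *generating function* $\phi:X\times Y\times\mathbb R\to\mathbb R$ gives the highest utility $\phi(x,y,b)$ available to buyer $x$ when seller $y$ is his partner and receives $b$.

**Assumption 1.** *The function $\phi$ is Borel measurable. For every $(x,y)$, the function $\phi(x,y,\cdot)$ is strictly decreasing and maps $\mathbb R$ onto $\mathbb R$.*

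Each $\phi(x,y,\cdot)$ is thus continuous and has an inverse $\psi(y,x,\cdot)$. We have $a\le\phi(x,y,b)$ if and only if $b\le\psi(y,x,a)$, and likewise with both inequalities reversed. Hence $\psi$ is Borel, and the two sides of the market play symmetric roles.

A *rectangle* is a product $X'\times Y'$ of Borel sets. It *omits* mass $\mu(X\setminus X')+\nu(Y\setminus Y')$. It is *regular* if the functions $\phi(x,y,\cdot)$ and $\psi(y,x,\cdot)$, for $(x,y)\in X'\times Y'$, are uniformly bounded and uniformly equicontinuous on every bounded interval.

**Assumption 2.** *For every $\delta>0$, some regular rectangle omits mass at most $\delta$.*

The next assumption is needed only for exact feasibility.

**Assumption 3.** *Either $\phi(x,\cdot,b)$ is upper semicontinuous for every $(x,b)$, or $\phi(\cdot,y,b)$ is upper semicontinuous for every $(y,b)$.*

**Remark 1** (Scope of the Assumptions)**.** Given Assumption 1, Assumption 2 holds in each of the following cases.

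(i) The function $\phi$ is continuous. Then so is $\psi$, every compact rectangle is regular, and $\mu$ and $\nu$ are tight. This includes the model of NS.

(ii) At each $(x,y)$, the frontier $\phi(x,y,\cdot)$ is selected from a fixed finite list of continuous generating functions.

(iii) All difference quotients in $b$ lie in $[-L,-1/L]$ for some $L\ge1$, and $|\phi(x,y,0)|\le c(x)+d(y)$ for real Borel functions $c$ and $d$, which need not be integrable. This includes every bounded Borel surplus with quasilinear utility. ■

**Example 1.** Let $X=Y=\mathbb R^2$ be a set of locations. A firm at $x$ produces $F(x,y)$ with a worker from $y$. Given local taxes and income effects, it must spend $W(x,y,b)$ to deliver utility $b$. Here $F$ and $W$ are continuous, and $W$ is strictly increasing and onto in $b$. If leaving home costs the worker $\kappa>0$, then

$$\phi(x,y,b)=F(x,y)-W\big(x,y,b+\kappa\mathbf 1_{\{x\ne y\}}\big).$$

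Assumptions 1–3 hold. If $\mu=\nu$ is atomless, the discontinuity cannot be removed by discarding a small mass of types or by choosing other Polish topologies on $X$ and $Y$. Indeed, if $\mathbf 1_{\{x\neq y\}}$ is continuous on $X'\times Y'$, then $X'\cap Y'$ is discrete and hence countable. ■

### 2.2 Stable Outcomes and Core Pairs

A *match* is a Borel measure $\lambda$ on $X\times Y$ whose marginals satisfy $\lambda_X\le\mu$ and $\lambda_Y\le\nu$. *Profiles* are Borel functions $u:X\to\mathbb R$ and $v:Y\to\mathbb R$. They are identified and ordered almost everywhere.

A subset of $X\times Y$ is *negligible* if it lies outside some rectangle that omits mass zero. A property holds for *nearly all* pairs if it fails only on a negligible set. Negligible sets are null for every match. The participation and incentive constraints are

$$u\ge\underline u,\qquad v\ge\underline v, \tag{1}$$

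$$u(x)\ge\phi(x,y,v(y))\quad\text{for nearly all }(x,y). \tag{2}$$

Imposing (2) only $\mu\otimes\nu$-almost everywhere would be too weak, as it would ignore the diagonal in Example 1. Proposition 2 shows that (2) can be made to hold for all pairs if utility may be infinite on null sets of types.

A triple $(\lambda,u,v)$ is a *stable outcome* if $\lambda$ is a match, (1) and (2) hold, and

$$u(x)=\phi(x,y,v(y))\ \ \lambda\text{-a.e.},\qquad u=\underline u\ \ (\mu-\lambda_X)\text{-a.e.},\qquad v=\underline v\ \ (\nu-\lambda_Y)\text{-a.e.} \tag{3}$$

For $\varepsilon>0$, a match $\lambda$ *$\varepsilon$-supports* $(u,v)$ if

$$u(x)-\varepsilon\le\phi(x,y,v(y)-\varepsilon)\quad\lambda\text{-a.e.}, \tag{4}$$

$$(\mu-\lambda_X)\{u>\underline u+\varepsilon\}+(\nu-\lambda_Y)\{v>\underline v+\varepsilon\}\le\varepsilon. \tag{5}$$

Thus all but a mass $\varepsilon$ of agents can be brought within $\varepsilon$ of their promised utilities. We call $(u,v)$ a *core pair* if it satisfies (1) and (2) and, for every $\varepsilon>0$, is $\varepsilon$-supported by some match. The profiles of a stable outcome form a core pair. Feasibility in the limit is in the spirit of the $f$-core of Kaneko and Wooders (1986, 1996). With quasilinear utility and a bounded surplus, it expresses the absence of a duality gap.

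## 3 Existence and Lattice Structure

### 3.1 The Main Result

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*[1.1] A core pair exists.*

*[1.2] The core pairs form a complete lattice. For any nonempty family $(u_i,v_i)$ of core pairs, both $(\operatorname{ess\,sup}_i u_i,\operatorname{ess\,inf}_i v_i)$ and $(\operatorname{ess\,inf}_i u_i,\operatorname{ess\,sup}_i v_i)$ are finite almost everywhere and are core pairs. Any two core pairs satisfy*

$$\mu\{u_1>u_2\}=\nu\{v_1<v_2\}. \tag{6}$$

*[1.3] If Assumption 3 also holds, every core pair is part of a stable outcome. Stable outcomes then exist, and their profiles form a complete lattice.*

In particular, there are a buyer-optimal and a seller-optimal core pair. By (6), the interests of the two sides are opposed: $u_1\ge u_2$ if and only if $v_1\le v_2$.

Assumption 3 cannot be omitted from Proposition 1.3, as a standard example from optimal transport shows.

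**Example 2.** Let $X=Y=[0,1]$ with Lebesgue measure, $\underline u=\underline v=0$, and $\phi(x,y,b)=\mathbf 1_{\{x<y\}}-b$. In a stable outcome, (3) gives $\int u\,d\mu+\int v\,d\nu=\lambda\{x<y\}$. By (2), for each $t\in(0,1)$ we have $u(x)+v(x+t)\ge1$ for almost all $x\le1-t$. Hence $\lambda\{x<y\}=1$. This is impossible, since the two marginals of $\lambda$ would then both be Lebesgue measure and have the same mean. ■

### 3.2 Approximate Core Pairs

Call $(u,v)$ an *$\varepsilon$-core pair* if it satisfies (1), is $\varepsilon$-supported by some match, and satisfies

$$u(x)+\varepsilon\ge\phi(x,y,v(y)+\varepsilon)\quad\text{on a rectangle that omits mass at most }\varepsilon. \tag{7}$$

This notion is symmetric between the two sides and becomes weaker as $\varepsilon$ grows. Appendix A.1 verifies three elementary facts.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*[1.1] A pair is a core pair if and only if it is an $\varepsilon$-core pair for every $\varepsilon>0$.*

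*[1.2] For every $\delta>0$ there is $K$ such that every $\eta$-core pair with $\eta\le1$ satisfies $\mu\{u>\underline u+K\}+\nu\{v>\underline v+K\}\le\eta+2\delta$.*

*[1.3] If $\eta_n$-core pairs $(u_n,v_n)$, with $\eta_n\to0$, converge in measure to profiles $(u,v)$, then $(u,v)$ is a core pair.*

The first substantial step is the existence of approximate solutions.

**Lemma 2.** *Let Assumptions 1 and 2 hold. An $\varepsilon$-core pair exists for every $\varepsilon>0$.*

The proof, in Appendix A.2, adapts the ascending auctions of Crawford and Knoer (1981), Demange, Gale, and Sotomayor (1986), and Bertsekas (1988). With a continuum of types, letting buyers bid for their favorite sellers may achieve nothing, because all bids can land on a null set. We instead place as many acceptable bids as the measures allow. A theorem of Kellerer then shows that the remaining buyers have nearly no acceptable partner among the remaining sellers, so their aspirations can be lowered.

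### 3.3 Lattice Limits

The next lemma is an approximate version of the decomposition argument of Demange and Gale (1985), which NS extend to exact solutions of the continuous model. We write $\vee$ and $\wedge$ for pointwise maxima and minima.

**Lemma 3.** *Let Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is $\eta>0$ such that, whenever $(u_1,v_1)$ and $(u_2,v_2)$ are $\eta$-core pairs, $(u_1\vee u_2,v_1\wedge v_2)$ and $(u_1\wedge u_2,v_1\vee v_2)$ are $\varepsilon$-core pairs. Moreover, any two core pairs satisfy (6).*

The exact argument splits the market according to the sign of $u_1-u_2$. For approximate solutions, too much mass may lie near zero for this to work. Appendix A.3 therefore considers many widely separated thresholds and splits the market at one near which there is little mass.

It matters that $\eta$ does not depend on the pairs. We can thus iterate Lemma 3 along a sequence, provided that we start from its accurate end. Appendix A.4 does so to obtain the following result.[^2]

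**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $(u_n,v_n)$ be $\eta_n$-core pairs with $\eta_n\to0$. Along some subsequence, $(\limsup u_n,\liminf v_n)$ is finite almost everywhere and is a core pair.*

[^2]: Replacing compactness by upper and lower limits recalls the half-relaxed limits of Barles and Perthame (1987). Here the limits are pointwise and use no topology on types.

### 3.4 Exact Feasibility

**Lemma 5.** *Let Assumptions 1 and 3 hold. Every core pair is part of a stable outcome.*

Appendix A.5 takes a weak limit of supporting matches. That semicontinuity in one variable suffices when the marginals are controlled is familiar from the theory of Young measures (Balder, 1984).

**Proof of Proposition 1.** Lemmas 2 and 4 give [1.1], and Lemma 5 gives [1.3].

For [1.2], Lemmas 1.1 and 3 show that core pairs satisfy (6) and are closed under finite joins $(u_1\vee u_2,v_1\wedge v_2)$. Any nonempty family has a countable subfamily with the same essential supremum of the $u_i$ and essential infimum of the $v_i$. The joins of its first $n$ members are core pairs and converge monotonically. Their limit is finite almost everywhere by Lemma 1.2 and (1), and is a core pair by Lemma 1.3. Exchanging the sides gives the other limit. ■

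## 4 Implementability and Pairwise Stability

### 4.1 The Implementation Duality

Adopt the convention $\phi(x,y,\infty)=\psi(y,x,\infty)=-\infty$. For functions $u\ge\underline u$ and $v\ge\underline v$ that may take the value $+\infty$, define

$$\Phi v(x)=\underline u(x)\vee\sup_{y\in Y}\phi(x,y,v(y)),\qquad \Psi u(y)=\underline v(y)\vee\sup_{x\in X}\psi(y,x,u(x)).$$

These are the implementation maps of NS with the outside options included. The next result, proved in Appendix A.6, recovers their duality. Together with Proposition 1, it also recovers their existence theorem for stable outcomes.

**Proposition 2.** *Let Assumptions 1 and 2 hold and let $(u,v)$ be a core pair. There are functions $\tilde u$ and $\tilde v$ with values in $\mathbb R\cup\{+\infty\}$, equal almost everywhere to $u$ and $v$, such that $\tilde u=\Phi\tilde v$ and $\tilde v=\Psi\tilde u$ everywhere.*

*If $X$ and $Y$ are compact and $\phi$, $\underline u$ and $\underline v$ are continuous, then $\tilde u$ and $\tilde v$ are real-valued and continuous. For any stable outcome $(\lambda,u,v)$, they then satisfy the equalities in (3) throughout the supports of the respective measures.*

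### 4.2 Balanced Models

Suppose $\mu(X)=\nu(Y)$ and disregard the outside options. A triple $(\lambda,u,v)$ is *pairwise stable* if $\lambda_X=\mu$, $\lambda_Y=\nu$, (2) holds, and $u(x)=\phi(x,y,v(y))$ holds $\lambda$-almost everywhere. In the compact continuous model, such outcomes exist with any prescribed utility for any one type (NS, Proposition 6). Appendix A.7 establishes the following counterpart.

**Proposition 3.** *Let Assumptions 1–3 hold and let $\mu(X)=\nu(Y)$. A pairwise stable outcome exists. If $\nu(\{y_0\})>0$, then for every $v_0\in\mathbb R$ there is one with $v(y_0)=v_0$.*

Without atoms, an entire interval of utility levels can be out of reach. The following example shows this. It also shows that connectedness of the set of stable profiles, known for finite markets (Roth and Sotomayor, 1990, Chapter 9), can fail under Assumptions 1–3.[^3]

[^3]: The construction builds on transport problems supported on the graphs of the identity and of an ergodic map, as in Ambrosio and Pratelli (2003, Example 3.5).

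**Example 3.** Let $X=Y=\{-1,1\}^{\mathbb Z}$, and let $\mu=\nu$ be the distribution of independent fair coin tosses. Let $T$ be the shift and $\xi(y)$ the zeroth coordinate of $y$. Put $\ell(w)=\log(w/(1-w))$. Define an increasing homeomorphism $h_y$ of $\mathbb R$ by

$$h_y(w)=w\ \text{ for } w\notin(0,1),\qquad \ell(h_y(w))=\ell(w)+\xi(y)\ \text{ for } w\in(0,1).$$

With $w=1-b$, let $\phi(x,y,b)$ be the largest of the following options: $w-2$, which is always available; $w$, which is available if $x=y$; and $h_y(w)$, which is available if $x=Ty$. The function $\phi$ is upper semicontinuous, and Remark 1(ii) applies.

We claim that the pairwise stable profiles are exactly the constants $(u,v)=(c,1-c)$ with $c\notin(0,1)$. These are pairwise stable with the diagonal match. Conversely, let $(\lambda,u,v)$ be pairwise stable and write $w=1-v$. By (2), almost everywhere,

$$u(y)\ge w(y),\qquad u(Ty)\ge h_y(w(y)).$$

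Let $q$ be bounded, constant on $[0,1]$, and strictly increasing on $(-\infty,0]$ and on $[1,\infty)$. Then $q(u(x))\le q(w(y))$ holds $\lambda$-almost everywhere, strictly so unless $x\in\{y,Ty\}$. Since $\int q(u)\,d\mu\ge\int q(w)\,d\nu$, the match is concentrated on pairs with $x\in\{y,Ty\}$.

Let $\theta(y)$ be the conditional probability that $y$ is matched with $x=y$. The condition $\lambda_X=\mu$ makes $\theta$ invariant under $T$, so $\theta$ is constant by ergodicity. If $\theta>0$, then $u=w$ and $u(Ty)\ge h_y(u(y))$. If $\theta=0$, then $u(Ty)=h_y(w(y))\le h_y(u(y))$.

In either case, for $t\notin(0,1)$, each of the sets $\{u>t\}$ and $\{u\ge t\}$ is comparable by inclusion with its preimage under $T$, up to null sets. It is therefore invariant and has measure zero or one. So either $u$ is a constant $c\notin(0,1)$, in which case $w=c$ as claimed, or $0<u<1$ almost everywhere. In the latter case,

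$$\ell(u(T^ny))-\ell(u(y))-\sum_{i=0}^{n-1}\xi(T^iy)$$

has the same weak sign for all $n$ and almost all $y$. The first two terms are bounded in probability, uniformly in $n$. By the central limit theorem, the sum exceeds $\sqrt n$, and also falls below $-\sqrt n$, with probabilities that have positive limits. This contradiction proves the claim.

Now set $\underline u=\underline v=-1$. Unmatched buyers and sellers would block, so every stable outcome is pairwise stable. The stable buyer profiles are therefore the constants in $[-1,0]\cup[1,2]$, a disconnected set. ■

## 5 Discussion

Under Assumptions 1 and 2, the existence and lattice structure of core pairs require no continuity in types. Topology enters only in passing from core pairs to stable outcomes, where one-sided upper semicontinuity suffices.

The result has limits. It concerns two-sided one-to-one markets with strictly decreasing frontiers, and so does not contain the results of Greinecker and Kah (2021) on nontransferable utility and externalities. We have not treated the principal-agent problems in NS. Finally, the equicontinuity in Assumption 2 is used in Lemma 3 to keep frontiers from becoming arbitrarily flat or steep. We do not know whether core pairs always exist when only the boundedness part of that assumption is retained.

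## Appendix

We use three results from the literature, for Polish spaces and finite Borel measures.

**(F1)** A Borel set $S\subseteq X\times Y$ is either negligible or carries a nonzero match. For probability measures, Beiglböck, Goldstern, Maresch, and Schachermayer (2009, Proposition 2.1), building on Kellerer (1984), show that a non-negligible Borel set has positive mass under some coupling. Restricting and rescaling that coupling gives (F1).

**(F2)** Given countably many Borel subsets of a Polish space, there is a finer Polish topology, with the same Borel sets, in which they are all open (Kechris, 1995, Section 13.A). Finitely many real Borel functions can thus be made continuous as well.

**(F3)** A Borel subset of $X\times Y$ all of whose sections in $Y$ are open is a countable union of sets $B_k\times V_k$ with $B_k$ Borel and $V_k$ open (Kechris, 1995, Theorem 28.7).

In Appendices A.1–A.4 we take $\underline u=\underline v=0$. This is achieved by replacing $\phi(x,y,b)$ with $\phi(x,y,b+\underline v(y))-\underline u(x)$ and subtracting the reservation utilities from the profiles. Assumption 2 survives because a regular rectangle can be shrunk slightly so that $\underline u$ and $\underline v$ are bounded on it.

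Every match gives the complement of a rectangle at most the mass that the rectangle omits. For a regular rectangle $R$, let $M\ge1$ be an upper bound for $\phi(x,y,-1)$ and $\psi(y,x,-1)$ on $R$. Then

$$(x,y)\in R,\quad a,b\ge-1,\quad a\le\phi(x,y,b)\quad\Longrightarrow\quad a,b\le M. \tag{8}$$

### A.1 Proof of Lemma 1

[1.1] A core pair is clearly an $\varepsilon$-core pair. For the converse, take rectangles $X_n\times Y_n$ as in (7) for $\varepsilon=2^{-n}$. By the Borel–Cantelli lemma, almost every $x$ lies in all but finitely many $X_n$, and similarly for $y$. For such $x$ and $y$, letting $n\to\infty$ in (7) gives (2).

[1.2] Take a regular rectangle $R$ that omits mass at most $\delta$, and put $K=M+1$. Let $\lambda$ $\eta$-support $(u,v)$. By (4) and (8), $u(x),v(y)\le K$ for $\lambda$-almost all $(x,y)\in R$. Hence $\lambda_X\{u>K\}$ and $\lambda_Y\{v>K\}$ are each at most $\delta$. By (5), unmatched agents with utility above $K$ have total mass at most $\eta$.

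[1.3] Condition (1) passes to the limit. Given $\varepsilon>0$, choose $n$ such that $\eta_n\le\varepsilon$ and the sets $E=\{|u-u_n|>\varepsilon\}$ and $F=\{|v-v_n|>\varepsilon\}$ satisfy $\mu(E)+\nu(F)\le\varepsilon$. Remove $E$ and $F$ from the rectangle in (7) for $(u_n,v_n)$. This gives (7) for $(u,v)$ with $2\varepsilon$.

Restrict a match that $\varepsilon$-supports $(u_n,v_n)$ to $E^c\times F^c$. This gives (4) for $(u,v)$ with $2\varepsilon$, and unmatches mass at most $\varepsilon$ on each side. Any other unmatched agent with utility above $2\varepsilon$ has a type in $E$ or $F$, or is counted in (5) for $(u_n,v_n)$. So $(u,v)$ is a $4\varepsilon$-core pair, and [1.1] applies. ■

### A.2 Proof of Lemma 2

We may assume $\varepsilon\le1$. Take a regular rectangle $R=X'\times Y'$ that omits mass at most $\varepsilon$, with $M$ as in (8). Until the last step, replace $\mu$ and $\nu$ by their restrictions to $X'$ and $Y'$. There is $s\in(0,\varepsilon]$ such that

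$$\phi(x,y,b+\varepsilon)\le\phi(x,y,b)-s\quad\text{for all }(x,y)\in R\text{ and }b\in[0,M+1]. \tag{9}$$

Indeed, the values of $\phi$ involved lie in a bounded interval, on which the inverses $\psi(y,x,\cdot)$ are uniformly equicontinuous.

*Step 1: States.* A *state* $(u,p,\alpha,\beta)$ consists of bounded Borel functions $u:X\to\{0,s,2s,\dots\}$ and $p:Y\to\{0,\varepsilon,2\varepsilon,\dots\}$, and measures $\alpha$ and $\beta$ whose sum is a match, such that:

(a) $\phi(x,y,p(y))<u(x)+s$ for nearly all $(x,y)$;

(b) $u(x)\le\phi(x,y,p(y))$ holds $\alpha$-a.e., and $u(x)\le\phi(x,y,p(y)-\varepsilon)$ holds $\beta$-a.e.;

(c) $\alpha_Y+\beta_Y=\nu$ on $\{p>0\}$, and $\beta_Y=0$ on $\{p=0\}$.

Here $u$ is the buyers' aspiration and $p$ is the sellers' asking utility. The measure $\alpha$ records contracts at the current ask, and $\beta$ those at the previous ask. By (b), (c) and (8), every state has $p\le M+1$ almost everywhere. An initial state is given by a constant $u\ge M$, with $p=0$ and $\alpha=\beta=0$.

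*Step 2: Bids.* Given a state, define

$$m=\mathbf 1_{\{u>0\}}(\mu-\alpha_X-\beta_X),\qquad n=\nu-\alpha_Y,\qquad S=\{(x,y):u(x)\le\phi(x,y,p(y))\}.$$

There is a measure $\gamma$ concentrated on $S$, with $\gamma_X\le m$ and $\gamma_Y\le n$, to which no nonzero measure on $S$ can be added without violating these bounds. To construct it, successively add measures that have at least half the supremum of the mass that can still be added, and let $\gamma$ be their sum. Their masses are summable, so these suprema tend to zero.

Let $A\subseteq\{u>0\}$ be the set on which the density of $m-\gamma_X$ with respect to $\mu$ is positive. Let $B$ be the set on which the density of $n-\gamma_Y$ with respect to $\nu$ is zero. Applying (F1) to the measures $m-\gamma_X$ and $n-\gamma_Y$ shows that

$$S\cap(A\times B^c)\text{ is negligible with respect to }\mu\text{ and }\nu. \tag{10}$$

*Step 3: The next state.* Let $r:Y\to[0,1]$ be a density of $n-\gamma_Y$ with respect to $n$ that vanishes on $B$. Put

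$$u'=u-s\mathbf 1_A,\qquad p'=p+\varepsilon\mathbf 1_B,$$

$$\alpha'=(\alpha+\gamma)|_{X\times B^c},\qquad \beta'=r(y)\beta+(\alpha+\gamma)|_{X\times B}.$$

The $X$-marginal of $\alpha'+\beta'=\alpha+\gamma+r\beta$ is at most $\mu$. On $\{p>0\}$ we have $\beta_Y=n$, so the $Y$-marginal equals $\nu$ there. On $\{p=0\}$ it equals $\alpha_Y+\gamma_Y\le\nu$, with equality on $B$. Also, $\beta'_Y$ vanishes on $\{p'=0\}$. Hence $\alpha'+\beta'$ is a match and (c) holds.

Condition (b) holds because $u'\le u$, the ask is unchanged on $B^c$, and $p'-\varepsilon=p$ on $B$.

Condition (a) is inherited when $x\notin A$. When $x\in A$, we need $\phi(x,y,p'(y))<u(x)$. For nearly all such pairs, this follows from (10) if $y\notin B$, and from (9) and the old condition (a) if $y\in B$.

*Step 4: Termination.* The quantity

$$\Pi=\alpha(X\times Y)+\frac1\varepsilon\int p\,d\nu-\frac1s\int u\,d\mu$$

is finite and is bounded above, uniformly over states. Because $(\alpha+\gamma)(X\times B)=\nu(B)$, Step 3 increases $\Pi$ by

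$$\gamma(X\times Y)+\mu(A)\ \ge\ \gamma_X(X)+(m-\gamma_X)(X)\ =\ m(X).$$

After finitely many iterations we therefore reach a state with $m(X)\le\varepsilon$.

Set its $u$ and $p$ to zero outside $X'$ and $Y'$, and return to the original measures. Then $(u,p)$ satisfies (1), and (a) gives (7). The match $\alpha+\beta$ satisfies (4) by (b). It satisfies (5) by (c) and $m(X)\le\varepsilon$. ■

### A.3 Proof of Lemma 3

By symmetry it suffices to consider $(u,v)=(u_1\vee u_2,v_1\wedge v_2)$. Assume $\varepsilon\le1$ and put $\delta=\varepsilon/30$.

*Step 1: The choice of $\eta$.* Take a regular rectangle $R$ that omits mass at most $\delta$, with $M$ as in (8). Let $\omega$ be a common modulus of continuity on $[-1,M+3]$ for the functions $\phi(x,y,\cdot)$ and $\psi(y,x,\cdot)$ with $(x,y)\in R$. Choose an integer $N\ge(\mu(X)+\nu(Y))/\delta$ and numbers $\delta=t_0>t_1>\dots>t_N>0$ with

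$$2t_{j+1}+\omega(3t_{j+1})\le t_j\qquad(0\le j<N).$$

Set $\eta=t_N$.

Let $(u_i,v_i)$, for $i=1,2$, be $\eta$-core pairs that are $\eta$-supported by $\lambda_i$. Let $G$ be the intersection of $R$ with their two rectangles from (7). Then $\lambda_i(G^c)\le3\delta$. The pair $(u,v)$ satisfies (1). It also satisfies (7) with $3\delta$, because on $G$, for an index $i$ with $v(y)=v_i(y)$,

$$u(x)+\eta\ge u_i(x)+\eta\ge\phi(x,y,v(y)+\eta).$$

It remains to construct a supporting match.

*Step 2: Gains pass to partners.* Write $f=u_1-u_2$ and $g=v_2-v_1$. For $0\le j<N$ we claim that

$$f(x)>t_j\ \Rightarrow\ g(y)>t_{j+1}\qquad\lambda_1\text{-a.e. on }G, \tag{11}$$

$$g(y)>t_j\ \Rightarrow\ f(x)>t_{j+1}\qquad\lambda_2\text{-a.e. on }G. \tag{12}$$

For (11), put $b=v_1(y)-\eta$, which lies in $[-1,M]$ by (4) and (8). If $g(y)\le t_{j+1}$, then $v_2(y)+\eta\le b+3t_{j+1}$. Using (7) for the second pair and (4) for the first,

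$$u_2(x)+\eta\ge\phi(x,y,b+3t_{j+1})\ge\phi(x,y,b)-\omega(3t_{j+1})\ge u_1(x)-\eta-\omega(3t_{j+1}).$$

Hence $f(x)\le t_j$. Exchanging the sides and the indices gives (12).

*Step 3: Splitting the market.* The intervals $(t_{j+1},t_j]$ are disjoint, so for some $j<N$,

$$\mu\{t_{j+1}<f\le t_j\}+\nu\{t_{j+1}<g\le t_j\}\le\delta.$$

Put $t=t_j$, $A=\{f>t\}$ and $B=\{g>t\}$. By (11) and (12),

$$\lambda_1(A\times B^c)\le4\delta,\qquad\lambda_2(A^c\times B)\le4\delta.$$

We have $u_1>\eta$ almost everywhere on $A$, and $v_2>\eta$ almost everywhere on $B$. Thus (5) gives

$$\mu(A)\le\lambda_1(A\times B)+5\delta\le\nu(B)+5\delta,\qquad \nu(B)\le\lambda_2(A\times B)+5\delta\le\mu(A)+5\delta. \tag{13}$$

It follows that

$$\nu(B)-\lambda_1(A\times B)\le10\delta,\qquad \lambda_2(A\times B^c)\le\mu(A)-\lambda_2(A\times B)\le10\delta.$$

*Step 4: The match.* Let $\lambda=\lambda_1|_{A\times B}+\lambda_2|_{A^c\times B^c}$, which is a match. On $A\times B$ we have $(u,v)=(u_1,v_1)$. On $A^c\times B^c$ we have $u\le u_2+\delta$ and $v\le v_2$. So (4) holds with $2\delta$.

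Consider the agents who are unmatched under $\lambda$ and have utility above $2\delta$. Their mass is at most $5\delta$ in $A$ and at most $10\delta$ in $B$. In $A^c$ and $B^c$, those already unmatched under $\lambda_2$ have mass at most $\delta$ in total, by (5). The others have mass at most $\lambda_2(A^c\times B)+\lambda_2(A\times B^c)\le14\delta$. The total is at most $30\delta=\varepsilon$, which gives (5).

Finally, for two core pairs this construction applies for every small $\delta$. By (13), it yields $t\in(0,\delta]$ with $|\mu\{f>t\}-\nu\{g>t\}|\le5\delta$. Letting $\delta\to0$ proves (6). ■

### A.4 Proof of Lemma 4

Let $\varepsilon_1=1$. Recursively choose $\varepsilon_{k+1}\le\varepsilon_k/2$ to serve as $\eta$ in Lemma 3 for $\varepsilon=\varepsilon_k$. Pass to a subsequence in which $(u_k,v_k)$ is an $\varepsilon_{k+1}$-core pair. For $k\le l$ put

$$U_{kl}=\max_{k\le i\le l}u_i,\qquad V_{kl}=\min_{k\le i\le l}v_i.$$

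Then $(U_{kl},V_{kl})$ is an $\varepsilon_k$-core pair. This is clear for $k=l$. For $k<l$ it follows by downward induction on $k$, applying Lemma 3 to the two $\varepsilon_{k+1}$-core pairs $(u_k,v_k)$ and $(U_{k+1,l},V_{k+1,l})$.

Let $U_k=\sup_lU_{kl}$ and $V_k=\inf_lV_{kl}$. Then $U_k\downarrow u=\limsup u_k$ and $V_k\uparrow v=\liminf v_k$. For $\delta$ and $K$ as in Lemma 1.2, both $\mu\{U_k>K\}$ and $\nu\{V_k>K\}$ are at most $\varepsilon_k+2\delta$. Hence $\mu\{u>K\}$ and $\nu\{v>K\}$ are at most $2\delta$. Since $\delta$ is arbitrary and $u,v\ge0$, both limits are finite almost everywhere.

By dominated convergence, we can choose $l(k)\geq k$ so that $\arctan U_{k,l(k)}$ and $\arctan V_{k,l(k)}$ are within $1/k$ of $\arctan U_k$ and $\arctan V_k$ in $L^1$. The $\varepsilon_k$-core pairs $(U_{k,l(k)},V_{k,l(k)})$ then converge in measure to $(u,v)$, and Lemma 1.3 applies. ■

### A.5 Proof of Lemma 5

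Since $\{x:\psi(y,x,a)\ge b\}=\{x:\phi(x,y,b)\ge a\}$, the two cases of Assumption 3 are symmetric. Suppose $\phi(x,\cdot,b)$ is upper semicontinuous, and let $(u,v)$ be a core pair.

Use (F2) to refine the topology of $Y$ so that $v$ and $\underline v$ are continuous. This preserves upper semicontinuity. Consider the decreasing sequence of Borel sets

$$S_n=\{(x,y):u(x)-1/n\le\phi(x,y,v(y)-1/n)\}.$$

Their sections in $Y$ are closed. To see this, let $y_k\to y$ with $(x,y_k)\in S_n$, and let $b<v(y)-1/n$. For large $k$ we have $u(x)-1/n\le\phi(x,y_k,b)$, and hence $u(x)-1/n\le\phi(x,y,b)$. Now let $b$ increase to $v(y)-1/n$.

Apply (F3) to the complements of the $S_n$, and then (F2) to $X$. We obtain a Polish topology on $X$ in which $u$ and $\underline u$ are continuous and every $S_n$ is closed in the product topology.

Let $\lambda_n$ be a match that $(1/n)$-supports $(u,v)$. The measures $\mu$ and $\nu$ are tight in the new topologies, so the $\lambda_n$ are uniformly tight and bounded. By Prokhorov's theorem, a subsequence converges weakly to a measure $\lambda$. Testing against nonnegative bounded continuous functions shows that $\lambda$ is a match. The measures of unmatched agents converge weakly to $\mu-\lambda_X$ and $\nu-\lambda_Y$.

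For each $k$, the sets $S_k^c$, $\{u>\underline u+1/k\}$ and $\{v>\underline v+1/k\}$ are open. By (4), (5) and the portmanteau theorem, they are null for $\lambda$, $\mu-\lambda_X$ and $\nu-\lambda_Y$, respectively. Letting $k\to\infty$ and using (1) and (2) gives (3). ■

### A.6 Proof of Proposition 2

We first show that, for any Borel set $Y^\circ$ of full measure,

$$u(x)\le H(x):=\underline u(x)\vee\sup_{y\in Y^\circ}\phi(x,y,v(y))\quad\text{for almost all }x. \tag{14}$$

The function $H$ is universally measurable, because its strict upper level sets are projections of Borel sets. If (14) fails, there are $c>0$ and a Borel set $A$ with $\mu(A)>0$ on which $u>H+c$. Choose a regular rectangle $R$ that omits mass at most $\mu(A)/3$ and on which $v$ is bounded. Choose $\varepsilon<\min\{c/2,\mu(A)/3\}$ so small that $\phi(x,y,v(y)-\varepsilon)\le\phi(x,y,v(y))+c/2$ on $R$. By (5), an $\varepsilon$-supporting match gives positive mass to $(A\times Y^\circ)\cap R$. There (4) implies $u<H+c$, a contradiction. The statement symmetric to (14) holds for $v$.

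Now let $X^\circ\times Y^\circ$ be a rectangle that omits mass zero and on which (1) and (2) hold everywhere. Let $v^\circ$ equal $v$ on $Y^\circ$ and $+\infty$ elsewhere. Put $\tilde u=\Phi v^\circ$ and $\tilde v=\Psi\tilde u$.

As in NS, the maps reverse order and form a Galois connection: $u'\ge\Phi v'$ if and only if $v'\ge\Psi u'$, for functions above the reservation profiles. This gives $\tilde v\le v^\circ$ and $\Phi\tilde v\le\tilde u$. The first inequality implies $\Phi\tilde v\ge\tilde u$, so $\tilde u=\Phi\tilde v$.

By (1) and (2), $\tilde u\le u$ on $X^\circ$. By (14), $\tilde u=u$ on a Borel set of full measure. Applying the symmetric version of (14) to that set gives $\tilde v\ge v$ almost everywhere, and hence $\tilde v=v$ almost everywhere.

In the compact continuous case, choose $K\ge\max\underline v$ with $\phi(x,y,K)\le\min\underline u$ for all $(x,y)$. Then $\tilde u=\Phi(\tilde v\wedge K)$ is the maximum of $\underline u$ and the supremum of a bounded equicontinuous family of functions of $x$. It is therefore finite and continuous, and the same argument applies to $\tilde v$. By continuity, the equalities in (3) extend to the supports. ■

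### A.7 Proof of Proposition 3

Take regular rectangles that omit mass at most $2^{-k}$, and intersect the tails of this sequence. This gives increasing regular rectangles $X_k\times Y_k$ whose omitted masses tend to zero. We ignore the null sets of types outside their unions. The *index* of a type is the first $k$ for which it belongs to $X_k$ or $Y_k$.

Consider first the case with an atom $y_0$. After dropping initial terms, we may assume $y_0\in Y_1$ and $\mu(X\setminus X_1)<\nu(\{y_0\})$. Choose $C\ge|v_0|$ with $\phi(x,y_0,v_0)\le C$ on $X_1$. By regularity, there are $N_k>0$ with

$$\phi(x,y,-N_k)>C\quad\text{and}\quad\psi(y,x,-N_k)>C\qquad\text{on }X_k\times Y_k. \tag{15}$$

Give every type of index $k$ the reservation utility $-N_k$, except that $\underline v(y_0)=v_0$. Applying (15) at the larger of the two indices shows that

$$\underline u(x)<\phi(x,y,\underline v(y))\quad\text{for all }(x,y). \tag{16}$$

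Add one unit of mass to $\nu$ at $y_0$. Assumptions 1–3 still hold, so Proposition 1 provides a stable outcome $(\lambda,u,v)$ of this market. By (2), (3) and (16), there cannot be a positive mass of unmatched agents on both sides. Since sellers are in excess, $\lambda_X=\mu$.

Suppose a positive mass of sellers other than $y_0$ is unmatched. They receive their reservation utilities, so (2) and (15) give $u>C$ almost everywhere on $X_1$. Since $v(y_0)\ge v_0$, condition (3) implies $\lambda(X_1\times\{y_0\})=0$. Then $\lambda_Y(\{y_0\})<\nu(\{y_0\})$, and the total mass of $\lambda$ is less than $\nu(Y)=\mu(X)$. This contradicts $\lambda_X=\mu$.

Thus $\lambda_Y=\nu$ away from $y_0$, and by balance also at $y_0$. The added unit is unmatched, so $v(y_0)=v_0$. The triple $(\lambda,u,v)$ is the required pairwise stable outcome.

For existence in general, take $C=0$, single out no type, and add no mass. By (16), one side is fully matched in a stable outcome. By balance, so is the other. ■
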